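# AUC optimization and the two-sample problem: consistency from a single square

Claude

*Autonomous unpublished manuscript*

## Abstract

Clémençon, Depecker and Vayatis test the homogeneity of two multivariate samples by learning a scoring function on part of the data and applying the Mann-Whitney Wilcoxon test to the scores of the rest. Their main theorem asserts that the test has the prescribed level, and that it is consistent against every alternative when the learning rule is AUC-consistent. We give a short, self-contained proof. The type II error is bounded by the mean square of one average, and expanding that square controls the critical value, the sampling error and the learning error together. No limit distribution, exponential inequality or Neyman-Pearson argument is used. The proof allows ties, arbitrary distributions and arbitrary ratios between the sample sizes.

## 1 Introduction

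Rank tests are a standard way of deciding whether two real-valued samples come from the same distribution. In higher dimension there is no canonical order from which to compute ranks. The proposal of [5] is to learn one, by maximizing the area under the ROC curve (AUC) on a separate subsample. Theorem 2 of [5] states that the resulting test is universally consistent whenever the learning rule is.

The argument in [5] uses the optimality of the likelihood ratio, the central limit theorem for two-sample $U$-statistics and the asymptotics of the critical value. The details of its last step are omitted. A nonasymptotic analysis, covering general linear rank statistics, was later given in [7] by means of the concentration inequalities for rank processes of [6]. A more elementary route can be assembled from the Chebyshev argument for the univariate test [14, 8], or from its permutation counterpart, the two moments method of [12]. On that route, one bounds the permutation variance and deduces a bound on the critical value. One then bounds the variance under the alternative, deduces a deviation bound, and combines both estimates with the learning error.

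This note replaces these separate estimates by one computation, built from known ingredients. The level argument is the classical one for permutation tests [11]. The idea of bounding the type II error through the difference between a statistic and one permuted copy of it is borrowed from work on independence testing [2]; see also [15]. Counting overlapping pairs is the usual way of handling second moments of $U$-statistics [10]. Cancelling a term by a transposition is also standard, see [1] for a recent instance. Our contribution is to center the difference at the value given by the *optimal* AUC. Every product of non-overlapping terms then has expectation equal to the mean squared learning error, and the theorem follows.

Section 2 sets out the testing problem and Section 3 relates it to the AUC. The theorem is stated in Section 4. Section 5 explains the conventions on quantiles and ties that its level statement requires. The proof is in the Appendix, and uses only displays (1) and (2) and Proposition 1, all established below.

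## 2 The two-sample problem

**Probabilistic setup.** Let $G$ and $H$ be probability distributions on a measurable space $\mathcal X$. We observe two independent i.i.d. samples, a positive one drawn from $G$ and a negative one drawn from $H$, and test $\mathcal H_0: G=H$ against $\mathcal H_1: G\neq H$. The underlying probability is denoted by $\mathbb P_{(G,H)}$, or simply $\mathbb P$.

**The one-dimensional case.** Let $n,m\ge1$, $N=n+m$ and $z\in\mathbb R^N$, the first $n$ coordinates being the positive instances. Tied values receive their average rank. With $\operatorname{sgn}0=0$, the rank of $z_i$ is therefore
$$\frac{N+1}{2}+\frac12\sum_{j=1}^N\operatorname{sgn}(z_i-z_j).$$
When we sum over $i\le n$, the terms with $j\le n$ cancel in pairs. This gives a classical expression for the Wilcoxon rank sum (cf. [9]):
$$W(z)=\frac{n(N+1)}2+\frac{nm}2\,T(z),\qquad T(z)=\frac1{nm}\sum_{i\le n<j}\operatorname{sgn}(z_i-z_j).\tag{1}$$

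**Critical values.** Let $\pi$ be a uniform random permutation of $\{1,\dots,N\}$, independent of all data, and set $z^\pi=(z_{\pi(1)},\dots,z_{\pi(N)})$. The law of $W(z^\pi)$ is the exact null distribution of the rank sum given the ties [4]. If there are no ties, it is the usual tabulated distribution. Its $(1-\alpha)$-quantile is
$$Q(z)=\min\{t:\ \mathbb P\{W(z^\pi)\le t\}\ge1-\alpha\},\qquad \alpha\in(0,1).$$
The function $Q$ is symmetric in the coordinates of $z$. Since $W(z^\pi)$ takes finitely many values, the definition gives
$$\mathbb P\{W(z^\pi)>Q(z)\}\ \le\ \alpha\ <\ \mathbb P\{W(z^\pi)\ge Q(z)\}.\tag{2}$$

## 3 Connections with bipartite ranking

A *scoring function* is a measurable map $s:\mathcal X\to\mathbb R$. For independent $X^+\sim G$ and $X^-\sim H$, its AUC is
$$\mathrm{AUC}(s)=\mathbb P\{s(X^+)>s(X^-)\}+\tfrac12\,\mathbb P\{s(X^+)=s(X^-)\},$$
and $\mathrm{AUC}^*=\sup_s\mathrm{AUC}(s)$. We work with the centered versions
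$$\Delta(s)=2\,\mathrm{AUC}(s)-1=\mathbb E\big[\operatorname{sgn}\big(s(X^+)-s(X^-)\big)\big],\qquad \Delta^*=2\,\mathrm{AUC}^*-1 .$$

We do not need to identify the optimal scoring functions. The following known fact suffices; see [3] for a two-sided comparison of $\Delta^*$ with the total variation distance.

**Proposition 1** *If $G\ne H$, then $0<\Delta^*\le1$.*

*Proof.* Clearly $\Delta^*\le1$. Choose a measurable set $A$ with $G(A)>H(A)$, passing to the complement if necessary. For its indicator function $s$, we have $\operatorname{sgn}(s(x)-s(y))=s(x)-s(y)$. Hence $\Delta^*\ge\Delta(s)=G(A)-H(A)>0$. $\square$

## 4 The two-stage testing procedure

The data are split into two independent parts. The training sample $\mathcal D$ has $n_0$ positive and $m_0$ negative instances. The test sample consists of positive instances $X_1,\dots,X_n$ and negative instances $X_{n+1},\dots,X_{n+m}$. The sizes $n$ and $m$ are called $n_1$ and $m_1$ in [5].

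---

SCORE-BASED RANK-SUM TEST [5]

1. **Ranking.** Learn a scoring function $\hat s$ from $\mathcal D$, and set $Z=(\hat s(X_1),\dots,\hat s(X_N))$.

2. **Testing.** Compute $\Phi=\mathbb I\{W(Z)>Q(Z)\}$, and reject $\mathcal H_0$ if $\Phi=1$.

---

As usual, $\hat s(x)$ is assumed jointly measurable in $(\mathcal D,x)$. The learning rule is *universally AUC-consistent* if, for every pair $(G,H)$, $\mathrm{AUC}(\hat s)\to\mathrm{AUC}^*$ in probability as $n_0,m_0\to\infty$. Convergence in mean and almost sure convergence both imply this.

**Theorem 1** (THEOREM 2 OF [5], WITH AN EXPLICIT BOUND.) *Let $\alpha\in(0,1)$.*

1. *For every learning rule, every $H$ and all sample sizes, $\mathbb P_{(H,H)}\{\Phi=1\}\le\alpha$.*

2. *If the rule is universally AUC-consistent, then for all $G\ne H$, $\mathbb P_{(G,H)}\{\Phi=1\}\to1$ as $n_0,m_0,n,m\to\infty$, at arbitrary relative rates.*

*Moreover, for every learning rule, every pair $(G,H)$, all sample sizes and every $\delta\in(0,1]$,*
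$$\alpha\,\delta^2\;\mathbb P_{(G,H)}\{\Phi=0\}\ \le\ \mathbb E\big[(\delta-\Delta(\hat s))^2\big]+\frac9n+\frac9m.\tag{3}$$

In [5] it is further assumed that $\alpha<1/2$, that $G$ and $H$ are continuous with a common support in $\mathbb R^d$, and that the proportions of positive instances converge to a limit in $(0,1)$. None of this is needed here.

**Remark 1** (THE REJECTION REGION.) In [5], the theorem is printed with the region $W\ge Q$, whereas its level is proved for $W>Q$. For the usual quantile, the strict inequality is necessary (see Section 5), so we adopt it. Since rank sums are multiples of $1/2$, our region can also be written $W\ge Q+1/2$. Part 2 and the bound (3) hold a fortiori for the printed region, which is larger. For the same reason, they hold if the observed statistic gives tied values their largest rank, as the displayed rank formula of [5] does.

**Remark 2** (CONVERGENCE RATES.) Suppose that $G\neq H$, that $\mathbb E[(\mathrm{AUC}^*-\mathrm{AUC}(\hat s))^2]=O(1/N_0)$ with $N_0=n_0+m_0$, and that $n$ and $m$ are of order $N_0$. Then (3) with $\delta=\Delta^*$ gives a type II error of order $O(1/N_0)$. Remark 2 of [5] indicates the order $1/\sqrt{N_0}$, by way of the Berry-Esseen theorem. We do not claim that (3) is sharp; see [7] for bounds based on exponential inequalities.

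**Remark 3** (INCONSISTENT LEARNING RULES.) Condition on $\mathcal D$ and apply (3) to the fixed function $\hat s$, with $\delta=\Delta(\hat s)$ when this number is positive. For every $M>0$, we obtain
$$\mathbb P\{\Phi=0\}\le\mathbb P\big\{\sqrt{\min(n,m)}\,\Delta(\hat s)<M\big\}+\frac{18}{\alpha M^2}.$$
The power therefore tends to 1 whenever $\sqrt{\min(n,m)}\,\Delta(\hat s)\to+\infty$ in probability. A similar result for tests based on classification accuracy appears in [13].

## 5 Numerical examples

Two exact computations show that our conventions are needed for the level statement. Both concern a fixed training size, at which consistency places no restriction on the learning rule.

**The inequality must be strict.** Take $n=m=1$, $\alpha<1/2$ and a score without ties. Under $\mathcal H_0$, the rank sum is uniform on $\{1,2\}$ and $Q=2$. The region $W\ge Q$ then has probability $1/2>\alpha$.

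**The critical value must account for ties.** Take $n=1$, $m=2$ and $\alpha=1/3$. The table for untied data gives the critical value 2. Suppose that the score takes two values, each with probability $1/2$ under $H$. The average rank of the positive instance exceeds 2 exactly when its score is high and at least one negative score is low. Under $\mathcal H_0$, this has probability $\frac12\cdot\frac34=\frac38>\alpha$.

The power statement does not depend on these conventions, by Remark 1 and by Remark 4 in the Appendix.

## 6 Conclusion

Consistency of the score-based rank-sum test rests on two properties of comparisons between disjoint pairs of test points. They are independent given the training sample, and after a random permutation their signs can be reversed separately without changing their joint law. One expansion of a square uses both properties and yields the finite-sample bound (3).

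## Appendix - Proof of Theorem 1

Write $Z'=Z^\pi$. By "the data" we mean the training and test samples together. Given the data, the coordinates of $Z'$ are exchangeable.

**Level.** If $G=H$, the coordinates of $Z$ are i.i.d. given $\mathcal D$, so $Z$ and $Z'$ have the same law. Since $Q(Z')=Q(Z)$, the first inequality in (2) gives
$$\mathbb P\{W(Z)>Q(Z)\}=\mathbb P\{W(Z')>Q(Z')\}=\mathbb P\{W(Z')>Q(Z)\}\le\alpha .$$

**Power.** For $i\le n<j$, set
$$a_{ij}=\operatorname{sgn}(Z_i-Z_j),\qquad b_{ij}=\operatorname{sgn}(Z'_i-Z'_j),\qquad \xi_{ij}=\delta-a_{ij}+b_{ij}.$$
The average of the $\xi_{ij}$ is $\bar\xi=\delta-T(Z)+T(Z')$.

If $\Phi=0$ and $W(Z')\ge Q(Z)$, then $W(Z')\ge W(Z)$, so $\bar\xi\ge\delta$ by (1). By (2), the event $W(Z')\ge Q(Z)$ has probability at least $\alpha$ given the data. Therefore
$$\alpha\,\delta^2\,\mathbb P\{\Phi=0\}\ \le\ \delta^2\,\mathbb P\{\bar\xi\ge\delta\}\ \le\ \mathbb E[\bar\xi^{\,2}]=\frac1{(nm)^2}\sum_{i\le n<j}\ \sum_{k\le n<l}\mathbb E[\xi_{ij}\xi_{kl}].$$

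The terms with $i=k$ or $j=l$ make up a fraction at most $1/n+1/m$ of all terms. Each is at most 9, because $|\xi_{ij}|\le3$.

In every other term, the four indices are distinct. Exchanging $Z'_i$ and $Z'_j$ reverses the sign of $b_{ij}$ and leaves $b_{kl}$ unchanged, and symmetrically for $Z'_k$ and $Z'_l$. Hence $b_{ij}$, $b_{kl}$ and $b_{ij}b_{kl}$ all have mean zero given the data. Moreover, given $\mathcal D$, the variables $a_{ij}$ and $a_{kl}$ are independent with mean $\Delta(\hat s)$. These two facts give, in turn,
$$\mathbb E[\xi_{ij}\xi_{kl}]=\mathbb E\big[(\delta-a_{ij})(\delta-a_{kl})\big]=\mathbb E\big[(\delta-\Delta(\hat s))^2\big].$$
This proves (3).

Finally, let $G\ne H$. By Proposition 1, we may take $\delta=\Delta^*$ in (3). The variable $\Delta^*-\Delta(\hat s)$ lies in $[0,2]$ and tends to 0 in probability, so its mean square tends to 0. Hence $\mathbb P\{\Phi=0\}\to0$. $\square$

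**Remark 4** (OTHER NULL DISTRIBUTIONS.) The power argument uses only two properties of $Z'$: it is exchangeable given the data, and the critical value is the conditional $(1-\alpha)$-quantile of $W(Z')$. Taking $Z'=(\pi(1),\dots,\pi(N))$ therefore proves (3) and part 2 for the test calibrated by the table for untied data, even when ties occur. Taking for $Z'$ the scores of $N$ fresh draws from $H$ proves them for calibration by the null distribution not conditioned on the ties. In the latter case, part 1 holds by the definition of a quantile.
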